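# LIPSCHITZ SELECTIONS OF PSEUDOSPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a matrix is not Lipschitz continuous, and neither is its $\epsilon$-pseudospectrum at resolvent-critical points. We show that every $n\times n$ matrix can nevertheless be moved by at most $\epsilon$ so that the resulting list of eigenvalues is Lipschitz on bounded sets in the optimal matching distance. Up to a factor depending only on $n$, a single such rule has the best possible Lipschitz constant on every ball of radius at least $K_n\epsilon$, where $K_n$ also depends only on $n$. On the unit ball the best constant has order $\epsilon^{1/n-1}$ as $\epsilon\downarrow0$. The proof glues Yomdin–Gromov charts into one change of variables and applies to general semialgebraic problems. In particular, if a set-valued map with compact semialgebraic graph and convex domain has continuous selections with arbitrarily small backward error, then it has $C^r$ selections with backward error $\epsilon$ and $j$th derivatives $O(\epsilon^{-j})$ for $j\le r$. The constants in our upper bounds are not explicit.

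**Key words.** pseudospectrum, Lipschitz selection, backward error, robust regularization, semialgebraic set, Yomdin–Gromov lemma

**AMS subject classifications.** 15A18, 14P10, 49J53, 54C65, 65F15

## 1. Introduction.

Let $M^n$ be the space of complex $n\times n$ matrices with the spectral norm, where $n\ge2$, and let $\Lambda(A)$ be the set of eigenvalues of $A$. The $\epsilon$-pseudospectrum is
$$\Lambda_\epsilon(A)=\bigcup_{\|E\|\le\epsilon}\Lambda(A+E).$$
The map $\Lambda$ is only Hölder continuous, with exponent $1/n$, and one hopes that $\Lambda_\epsilon$ behaves better. Lewis and Pang [14] determined how far this is so. At a point $z$ where the resolvent has norm $1/\epsilon$, the map $\Lambda_\epsilon$ has the Aubin property exactly when $z$ is not a critical point of the resolvent norm. Points where components coalesce are always critical. For a fixed matrix only finitely many values of $\epsilon$ are exceptional, but every $\epsilon$ is exceptional for some matrix.

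The set $\Lambda_\epsilon(A)$ also forgets which eigenvalues can occur together. Write $\operatorname{spec}A$ for the unordered list of the $n$ eigenvalues, and compare such lists by the *optimal matching distance*
$$\operatorname{md}(\lambda,\mu)=\min_{\pi}\max_i|\lambda_i-\mu_{\pi(i)}|,$$
where $\pi$ runs over permutations. The pseudospectrum with multiplicities is
$$\Sigma_\epsilon(A)=\{\operatorname{spec}(A+E)\mid\|E\|\le\epsilon\}.$$
A *selection* of $\Sigma_\epsilon$ is a map $F$ with $F(A)\in\Sigma_\epsilon(A)$ for each $A$. It is a solution of the eigenvalue problem with backward error at most $\epsilon$.

Can such a solution be Lipschitz, and how small can its constant be? The answer is governed by
$$\omega_A(\epsilon)=\max_{\|E\|\le\epsilon}\operatorname{md}(\operatorname{spec}(A+E),\operatorname{spec}A),$$
which is at most the largest diameter of a component of $\Lambda_\epsilon(A)$. Our main result, Theorem 5.1, gives a map $\varphi:M^n\to M^n$ within $\epsilon$ of the identity such that the selection $\operatorname{spec}\circ\varphi$ has Lipschitz constant at most
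$$C_n\sup_{A\in U}\frac{\omega_A(\epsilon)}{\epsilon}$$
on every convex set $U$. No matrix and no $\epsilon>0$ is excluded. For any prescribed $r$, with constants then depending also on $r$, the eigenvalues of $\varphi(A)$ can locally be listed as $C^r$ functions of $A$. Theorem 6.2 shows that, on every ball of radius at least $K_n\epsilon$, no other selection does better by more than a factor depending on $n$. On the unit ball the optimal constant has order $\epsilon^{1/n-1}$, for fixed $n$ and small $\epsilon$.

Behind this is a statement about all locally bounded semialgebraic set-valued maps with closed graph and nonempty values (Theorem 4.1). It has two further consequences for maps on compact convex domains. For a continuous semialgebraic map, we find the exact order of the best Lipschitz constant compatible with backward error $\epsilon$ (Theorem 7.1). For a set-valued map with compact semialgebraic graph, the only obstruction to a Lipschitz constant $O(1/\epsilon)$ is topological (Theorem 7.4).

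Earlier Lipschitz results that apply at critical points concern scalar quantities. Gürbüzbalaban and Overton [13] proved that the pseudospectral abscissa and radius are locally Lipschitz. For a continuous semialgebraic real function, Lewis and Pang [15, Theorem 5.3] proved that its maximum over $\epsilon$-balls is Lipschitz at any fixed point for small $\epsilon$, with modulus $o(1/\epsilon)$. In another direction, a random [1] or deterministic [8] perturbation gives any one matrix simple, well-conditioned eigenvalues. Such a perturbation cannot depend continuously on the matrix. A continuous map within $\epsilon$ of the identity is onto, so its values include every defective matrix.

The closest work is in real algebraic geometry. Ohmoto and Shiota [18] and Pawłucki [19] make continuous semialgebraic maps differentiable by reparametrization. Fernando and Ghiloni [10] and Carbone [6] approximate them by differentiable maps with the same target. For fixed $\epsilon$, the bare existence of a Lipschitz selection of $\Sigma_\epsilon$ on a bounded set can be extracted from results of this kind, but they give no bound on its constant. The Yomdin–Gromov lemma [20, 12, 5, 3] and its cylindrical refinement [17] do give uniform bounds, for a collection of separate charts. Our main technical step joins the charts into one map close to the identity while keeping the bounds uniform. Figure 1 shows the route.

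| Object | Obtained from the preceding line by |
|---|---|
| Separate charts with bounded derivatives | (Yomdin–Gromov lemma) |
| Charts on all their overlaps | iterating the lemma |
| One map on a cube | finiteness of incidence patterns |
| One map on the whole space | composition over an $\epsilon$-grid |
| A Lipschitz selection of $\Sigma_\epsilon$ | local listing of eigenvalues |

FIG. 1. *Steps in the proof of Theorem 5.1.*

**Notation.** We write $\mathbb B$ for a closed unit ball, $\operatorname{gph}S$ for the graph of a set-valued map $S$, and $\nabla^j$ for the $j$th real derivative. On $\mathbb R^d$ the norm $|\cdot|$ is Euclidean unless stated otherwise. The integer $r\ge1$ is arbitrary but fixed. A map on a closed cube is $C^r$ if its derivatives of order at most $r$ extend continuously from the interior.

**Outline.** Section 2 recalls the semialgebraic tools. Section 3 glues charts over one cube, and section 4 passes to the whole space. We prove the main result in section 5 and its optimality in section 6. Section 7 treats general robust regularizations, and section 8 poses a conjecture.

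## 2. Semialgebraic sets and charts.

A semialgebraic set has *complexity at most $\beta$* if it lies in $\mathbb R^N$ with $N\le\beta$ and is described by sign conditions on at most $\beta$ polynomials of degree at most $\beta$. The coefficients are unrestricted, so translation and rescaling do not change complexity. The complexity of a map is that of its graph. By the Tarski–Seidenberg theorem [4], a set defined from sets of bounded complexity by a first-order formula of bounded length has bounded complexity. This covers images, closures and compositions.

In sections 2–4, a number is *controlled* if it is bounded in terms of $\beta$, $r$, and the parameter $\eta$ where that occurs. A map on a finite union of cubes is *controlled* if it is semialgebraic and $C^r$, and its complexity and its derivatives of orders $0,\dots,r$ are controlled.

We also use semialgebraic $C^r$ cutoff functions, equal to $0$ and $1$ near two given disjoint compact sets. To obtain one, approximate a continuous cutoff by a polynomial and compose with a piecewise polynomial $C^r$ step function.

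THEOREM 2.1 (Yomdin–Gromov; see [12, 5] and [3, Theorem 1]). *A semialgebraic set $W\subset[0,1]^N$ of complexity at most $\beta$ is the union of the images of a controlled number of semialgebraic $C^r$ maps from open unit cubes of dimension at most $N$. Their complexities and their derivatives of order at most $r$ are controlled.*

A *stack* is a set of the form $\bigcup_{i=0}^{k}(2ie_1+[0,1]^N)$, where $e_1$ is the first unit vector and $k,N$ are controlled. Distinct cubes of a stack are at distance at least $1$.

COROLLARY 2.2. *A nonempty compact semialgebraic set of controlled complexity, contained in a controlled multiple of $\mathbb B$, is the image of a stack under a controlled map.*

*Proof.* Rescale and apply Theorem 2.1 with $r+1$ in place of $r$. The derivatives of order at most $r$ are then Lipschitz, so the charts extend to $C^r$ maps on the closed cubes. Their values stay in the given closed set. Add dummy variables to make the dimensions equal. ∎

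## 3. Gluing charts.

Throughout this section, $Q=[-2,2]^d$ and $\eta>0$. We are given a compact semialgebraic set $Z\subset Q\times\mathbb B\subset\mathbb R^d\times\mathbb R^m$, of complexity at most $\beta$, that projects onto $Q$.

We first parametrize $Z$, then the overlaps of the charts, then the overlaps of those, and so on. This is the construction of a proper hypercover [9]. Related iterated fiber products are used in [11] to bound Betti numbers.

By Corollary 2.2, there is a controlled surjection $h:Y_0\to Z$ from a stack. Let $q:Y_0\to Q$ be its first component. After subdividing the cubes, we may assume that the image of each under $q$ has diameter at most $\eta/8$. Fix a finite $(\eta/8)$-net of $Q$, independent of $Z$. Give each cube $c$ of $Y_0$ a *label* $\ell(c)$ from this net such that
$$|q(y)-\ell(c)|\le\eta/4\quad\text{for all }y\in c.\tag{3.1}$$

Write $\partial_0=q$ on $Y_0$. For $p=1,\dots,d$ in turn, let
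$$W_p=\{(y_0,\dots,y_p)\in Y_{p-1}^{\,p+1}\mid\partial_iy_j=\partial_{j-1}y_i\text{ for }0\le i<j\le p\},$$
and use Corollary 2.2 to choose a stack $Y_p$ and a controlled surjection
$$(\partial_0,\dots,\partial_p):Y_p\to W_p.$$
The corollary applies because $W_p$ is compact, with controlled size and complexity. It is also nonempty. Indeed, if all the $\partial_i$ agree at $y\in Y_{p-1}$, then $(y,\dots,y)\in W_p$, and all the $\partial_i$ agree at any preimage of this point. By construction,
$$\partial_i\partial_j=\partial_{j-1}\partial_i\quad\text{on }Y_p,\qquad 0\le i<j\le p.\tag{3.2}$$

For $p\ge1$, each $\partial_i$ maps a cube $c$ of $Y_p$ into a single cube of $Y_{p-1}$, which we denote by $\partial_ic$. The *pattern* of the construction consists of the numbers of cubes in $Y_0,\dots,Y_d$, the maps $c\mapsto\partial_ic$, and the labels. For given $\beta$, $r$ and $\eta$, only finitely many patterns can occur.

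By a triangulation of $Q$ we mean a finite linear one, with totally ordered vertices. If $\sigma$ is a simplex with vertices $v_0<\dots<v_p$, then $\partial_i\sigma$ is the face omitting $v_i$. These operations also satisfy (3.2) for $p\ge2$.

DEFINITION 3.1. *A* layout *of a pattern is a triangulation of $Q$ of mesh at most $\eta/2$, together with a cube $c(\sigma)$ of $Y_p$ for each $p$-simplex $\sigma$, such that*
$$c(\partial_i\sigma)=\partial_ic(\sigma)\ \text{ if }\dim\sigma\ge1,\qquad|\ell(c(v))-v|\le\eta/4\ \text{ for each vertex }v.$$

This definition refers only to the pattern, and not otherwise to $Z$.

LEMMA 3.2. *Every pattern that occurs has a layout.*

*Proof.* Fix a construction with this pattern, and take a sequence of triangulations with mesh tending to zero. For each vertex $v$, choose $y(v)\in Y_0$ with $q(y(v))=v$. By induction on $p\ge1$, we choose $y(\sigma)\in Y_p$ for the $p$-simplices so that
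$$\max_{\sigma,i}|\partial_iy(\sigma)-y(\partial_i\sigma)|\to0\tag{3.3}$$
along the sequence.

Consider the tuple $(y(\partial_0\sigma),\dots,y(\partial_p\sigma))$. It satisfies the equations of $W_p$ up to an error that tends to zero uniformly in $\sigma$. For $p=1$, the error is the length of the edge $\sigma$. For $p\ge2$, the induction hypothesis shows that $\partial_iy(\partial_j\sigma)$ and $\partial_{j-1}y(\partial_i\sigma)$ are both close to
$$y(\partial_i\partial_j\sigma)=y(\partial_{j-1}\partial_i\sigma).$$
The equations are continuous and $Y_{p-1}^{\,p+1}$ is compact, so the distance from the tuple to $W_p$ also tends to zero uniformly. Let $y(\sigma)$ be a preimage of a nearest point of $W_p$. This gives (3.3).

Far enough along the sequence, the mesh is at most $\eta/2$ and all the errors in (3.3) are less than $1$. Let $c(\sigma)$ be the cube containing $y(\sigma)$. The separation of the cubes gives the first condition of Definition 3.1, and (3.1) gives the second. ∎

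The proof gives no bound on the size of the triangulation, and none is needed. *For each of the finitely many patterns that occur, we fix one layout, and use it for every $Z$ with that pattern.* Anything depending only on the layout is then controlled.

If $\tau$ is a face of $\sigma$, omitting vertices one at a time gives a composition $\partial_{\sigma\tau}:c(\sigma)\to c(\tau)$ of the maps $\partial_i$. By (3.2), it does not depend on the order of omission. Hence $\partial_{\sigma\tau}\partial_{\rho\sigma}=\partial_{\rho\tau}$ for $\tau\subset\sigma\subset\rho$.

Let $t_v:Q\to[0,1]$ be the barycentric coordinate of the vertex $v$. Fix numbers $0<\alpha_d<\dots<\alpha_0<1/(d+1)$, and define the relatively open sets
$$V_\sigma^p=\{x\in Q\mid t_v(x)>\alpha_p\text{ for all vertices }v\text{ of }\sigma\}.$$
The closure of $V_\sigma^p$ lies in $V_\sigma^{p+1}$, and the sets $V_v^0$ cover $Q$. If $V_\sigma^p$ meets $V_{\sigma'}^p$, then $\sigma$ and $\sigma'$ together span a simplex $\rho$, and the intersection is $V_\rho^p$.

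LEMMA 3.3. *There are controlled maps $u_\sigma:Q\to c(\sigma)$ such that, whenever $\tau$ is a face of $\sigma$,*
$$\partial_{\sigma\tau}\circ u_\sigma=u_\tau\quad\text{on }V_\sigma^{\dim\tau}.\tag{3.4}$$

*Proof.* We use descending induction on dimension. For $d$-simplices take constant maps. Now let $\dim\tau=p<d$, and let $O$ be the union of the sets $V_\sigma^{p+1}$ over all $\sigma\supsetneq\tau$.

On $V_\sigma^{p+1}$ consider the map $\partial_{\sigma\tau}\circ u_\sigma$. These maps agree on overlaps. Indeed, an overlap $V_\sigma^{p+1}\cap V_{\sigma'}^{p+1}=V_\rho^{p+1}$ is contained in both $V_\rho^{\dim\sigma}$ and $V_\rho^{\dim\sigma'}$. By the induction hypothesis, both maps equal $\partial_{\rho\tau}\circ u_\rho$ there. They therefore define a map $w:O\to c(\tau)$.

Choose a semialgebraic $C^r$ function $\theta:Q\to[0,1]$, depending only on the layout and $\tau$, that has support in $O$ and equals $1$ on all $V_\sigma^p$ with $\sigma\supsetneq\tau$. With $o$ the center of $c(\tau)$, put
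$$u_\tau=\theta w+(1-\theta)o.$$
This map takes values in $c(\tau)$ by convexity. It is controlled and satisfies (3.4). ∎

PROPOSITION 3.4. *There are a controlled map $\psi:Q\to Q$ and a controlled number $C$ with the following properties.*

(a) *$|\psi(x)-x|\le\eta$ for all $x\in Q$.*

(b) *On the intersection of $Q$ with any open ball of radius $1/C$, there is a $C^r$ map $s$, with derivatives of order at most $r$ bounded by $C$, such that $(\psi(x),s(x))\in Z$.*

*Proof.* Define $\psi=q\circ u_v$ on $V_v^0$. Two such sets can overlap only in a set $V_e^0$, where $e$ is an edge. By (3.4), the two definitions there are $q\partial_0u_e$ and $q\partial_1u_e$. These agree by (3.2) with $p=1$. Thus $\psi$ is well defined and controlled.

If $x\in V_v^0$, then
$$|\psi(x)-x|\le|\psi(x)-\ell(c(v))|+|\ell(c(v))-v|+|v-x|\le\frac\eta4+\frac\eta4+\frac\eta2.$$
For (b), let $s$ be the second component of $h\circ u_v$ on $V_v^0$. The cover $\{V_v^0\}$ has a Lebesgue number depending only on the layout. ∎

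## 4. Smooth local selections.

Let $S:\mathbb R^d\rightrightarrows\mathbb R^m$ be locally bounded, with closed graph and nonempty values. Define $\operatorname{osc}_\epsilon S(x)$ to be the least radius of a closed ball that meets $S(x')$ for every $x'\in x+\epsilon\mathbb B$. The least radius exists by compactness.

THEOREM 4.1. *Suppose that $S$ is as above and is semialgebraic of complexity at most $\beta$. There is a constant $C$, depending only on $\beta$ and $r$, such that for every $\epsilon>0$ and every nonempty $X\subset\mathbb R^d$ some $C^r$ map $\varphi:\mathbb R^d\to\mathbb R^d$ has the following properties, for $1\le j\le r$.*

(a) *$|\varphi(x)-x|\le\epsilon$ and $\|\nabla^j\varphi(x)\|\le C\epsilon^{1-j}$ for all $x$.*

(b) *$\varphi(x)=x$ if $\operatorname{dist}(x,X)\ge\epsilon$.*

(c) *For each $x\in X$, the map $S\circ\varphi$ has a $C^r$ selection $s$ on the open ball of radius $\epsilon/C$ about $x$, with*
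$$\|\nabla^js\|\le C\epsilon^{-j}\operatorname{osc}_\epsilon S(x).$$

*Proof.* Rescaling preserves complexity, so we may assume that $\epsilon=4\sqrt d$. Write $Q_a(t)=a+[-t,t]^d$. Let $\mathcal A$ be the set of $a\in\mathbb Z^d$ for which $Q_a(1/2)$ meets $X$. For $a\in\mathcal A$, choose a ball $y_a+\rho_a\mathbb B$ of least radius that meets $S(x')$ for all $x'\in Q_a(3)$. Then
$$\rho_a\le\operatorname{osc}_\epsilon S(x)\quad\text{for }x\in Q_a(1/2).\tag{4.1}$$

Split $\mathcal A$ into its residue classes modulo $5$, say $\mathcal A_1,\dots,\mathcal A_J$ with $J=5^d$. Within one class, the cubes $Q_a(2)$ are disjoint. Put $\eta=1/(4J)$. Fix a semialgebraic $C^r$ function $\chi:Q\to[0,1]$ that equals $1$ on $[-1,1]^d$ and vanishes outside $[-3/2,3/2]^d$.

We construct $C^r$ maps $\Psi_1,\dots,\Psi_J$ of $\mathbb R^d$. Each will move points by at most $\eta$, have controlled derivatives of orders $1,\dots,r$, and be semialgebraic of controlled complexity on every cube $Q_a(3)$.

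Suppose that the first $k-1$ maps are given. Let $\varphi_{k-1}=\Psi_1\circ\dots\circ\Psi_{k-1}$, with $\varphi_0$ the identity. All partial compositions move points by at most $1/4$, so they map $Q_a(2)$ into $Q_a(3)$. Hence $\varphi_{k-1}$ has controlled complexity on $Q_a(2)$. For $a\in\mathcal A_k$, the set
$$Z_a=\{(x,y)\in Q\times\mathbb B\mid y_a+\rho_ay\in S(\varphi_{k-1}(a+x))\}$$
is therefore compact, has controlled complexity, and projects onto $Q$. Let $\psi_a$ be the map that Proposition 3.4 gives for $Z_a$. Define
$$\Psi_k(a+x)=a+x+\chi(x)(\psi_a(x)-x)\qquad(a\in\mathcal A_k,\ x\in Q),$$
and let $\Psi_k$ be the identity elsewhere. A cube of side $6$ meets only a controlled number of the cubes $Q_a(2)$, so $\Psi_k$ has the required properties.

Put $\varphi=\Psi_1\circ\dots\circ\Psi_J$. Then (a) holds. A point at distance at least $\epsilon$ from $X$ lies in no $Q_a(2)$ with $a\in\mathcal A$, which gives (b).

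For (c), choose $a\in\mathcal A_k$ with $x\in Q_a(1/2)$, and let $R=\Psi_{k+1}\circ\dots\circ\Psi_J$. If $|x'-x|\le1/4$, then $R(x')\in Q_a(1)$, and so
$$\varphi(x')=\varphi_{k-1}\big(a+\psi_a(R(x')-a)\big).$$
Let $s_a$ be the map that Proposition 3.4(b) gives on a ball about $R(x)-a$. Since $R$ has a controlled Lipschitz constant, the formula
$$s(x')=y_a+\rho_as_a(R(x')-a)$$
makes sense on a ball about $x$ whose radius has controlled reciprocal. By the definition of $Z_a$, it defines a selection of $S\circ\varphi$. The chain rule and (4.1) give the bounds on its derivatives. ∎

## 5. Main result.

Let $w(A)$ be the distance from $A$ to the set of matrices with a multiple eigenvalue. Along a segment $A+tE$ with $\|E\|\le\epsilon$ and $0\le t\le1$, each component of $\Lambda_\epsilon(A)$ keeps the same positive number of eigenvalues. Hence $w(A)\ge\epsilon$ whenever $\Lambda_\epsilon(A)$ has $n$ components.

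THEOREM 5.1. *There is a constant $C$, depending only on $n$ and $r$, such that for every $\epsilon>0$ some $C^r$ map $\varphi:M^n\to M^n$ has the following properties, for $1\le j\le r$.*

(a) *$\|\varphi(A)-A\|\le\epsilon$ and $\|\nabla^j\varphi(A)\|\le C\epsilon^{1-j}$ for all $A$.*

(b) *$\varphi(A)=A$ if $w(A)\ge\epsilon$, and in particular if $\Lambda_\epsilon(A)$ has $n$ components.*

(c) *On the open ball of radius $\epsilon/C$ about any matrix $A$, the eigenvalues of $\varphi(\cdot)$ can be listed, with multiplicity, as $C^r$ functions $\lambda_1,\dots,\lambda_n$ satisfying*
$$\|\nabla^j\lambda_i\|\le C\epsilon^{-j}\omega_A(\epsilon).$$

(d) *The selection $F=\operatorname{spec}\circ\varphi$ of $\Sigma_\epsilon$ satisfies, on every convex set $U\subset M^n$,*
$$\operatorname{md}(F(A),F(A'))\le C\sup_{B\in U}\frac{\omega_B(\epsilon)}\epsilon\,\|A-A'\|.$$

*Proof.* Define $S:M^n\rightrightarrows\mathbb C^n$ by
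$$S(A)=\Big\{\lambda\ \Big|\ \det(zI-A)=\prod_i(z-\lambda_i)\text{ for all }z\Big\}.$$
This map is locally bounded, has nonempty values, and has an algebraic graph. Identify $M^n$ with a Euclidean space through the Frobenius norm, which dominates the spectral norm. Centering a ball at any element of $S(A)$ shows that
$$\operatorname{osc}_{\epsilon/4}S(A)\le\sqrt n\,\omega_A(\epsilon).$$
Apply Theorem 4.1 with $\epsilon/4$ in place of $\epsilon$ and with $X=\{A\mid w(A)\le\epsilon/2\}$. This gives (a) and (b), and it gives (c) for $A\in X$.

Suppose that $A\notin X$. On the open ball of radius $\epsilon/2$ about $A$ the eigenvalues are simple, so they can be listed as holomorphic functions $\mu_i$. The range of $\mu_i$ is connected and lies in the union of the $n$ discs of radius $\omega_A(\epsilon)$ about the eigenvalues of $A$. Thus $|\mu_i-\mu_i(A)|\le2n\,\omega_A(\epsilon)$. Cauchy's estimates bound $\nabla^j\mu_i$ by a constant times $\epsilon^{-j}\omega_A(\epsilon)$ on the concentric ball of radius $3\epsilon/8$. The map $\varphi$ moves points by at most $\epsilon/4$, so it sends the ball of radius $\epsilon/8$ into that ball. By (a) and the chain rule, the functions $\lambda_i=\mu_i\circ\varphi$ satisfy (c).

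For (d), divide the segment from $A$ to $A'$ into pieces of length less than $\epsilon/C$. Apply (c) with $j=1$ on each piece, and use the triangle inequality for $\operatorname{md}$. ∎

*Remark* 5.2. The perturbation can be made to preserve linear structure. Applying Theorem 4.1 on a real subspace of $M^n$, such as the real, Toeplitz or Hamiltonian matrices, gives a map of that subspace into itself satisfying (a), (c) and (d). One may also take $S(A)$ to be the set of unitary $V$ for which $V^HAV$ is upper triangular. This gives a possibly different map $\varphi$, satisfying (a), for which $\varphi(\cdot)$ has $C^r$ Schur vectors on every ball of radius $\epsilon/C$, with $j$th derivatives bounded by $C\epsilon^{-j}$.

## 6. Optimality of the Lipschitz constant.

We need to know how $\omega_A$ grows. The next lemma combines Ostrowski's continuity argument [2, Chapter VIII] with the Schwarz lemma; compare [16].

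LEMMA 6.1. *For $A\in M^n$, $R>0$ and $0<\theta\le1$,*
$$\omega_A(\theta R)\le4n^2\theta^{1/n}\omega_A(R),\qquad\omega_A(2R)\le2^{n+2}n^2\omega_A(R).$$

*Proof.* Let $p$ and $q$ be the characteristic polynomials of $A$ and of another matrix $B$. With $\lambda_i$ the eigenvalues of $A$, put
$$G_\rho(z)=\prod_i(|z-\lambda_i|+\rho)-\prod_i|z-\lambda_i|.$$
If $\operatorname{md}(\operatorname{spec}A,\operatorname{spec}B)\le\rho$, then expanding the product for $q$ gives $|q-p|\le G_\rho$ on $\mathbb C$.

Conversely, suppose that $|q-p|\le G_\rho$ on $\mathbb C$. For $0\le t\le1$, any zero $z$ of $p+t(q-p)$ satisfies
$$2\prod_i|z-\lambda_i|\le\prod_i(|z-\lambda_i|+\rho).$$
Since $(1+1/(2n))^n<2$, the point $z$ is within $2n\rho$ of some $\lambda_i$. The zeros move continuously with $t$, so each stays in one component of the union of these $n$ discs. Therefore
$$\operatorname{md}(\operatorname{spec}A,\operatorname{spec}B)\le4n^2\rho.\tag{6.1}$$

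Now let $\rho=\omega_A(R)$, and fix $z$ and a matrix $E$ with $\|E\|\le1$. The polynomial $P(t)=\det(zI-A-tE)-p(z)$ has degree at most $n$, vanishes at $0$, and is bounded by $G_\rho(z)$ for complex $|t|\le R$. The Schwarz lemma, and the maximum principle for $t^{-n}P(t)$ on $|t|\ge R$, give
$$|P(\theta R)|\le\theta G_\rho(z)\le G_{\theta^{1/n}\rho}(z),\qquad|P(2R)|\le2^nG_\rho(z)\le G_{2^n\rho}(z).$$
Here we used that $G_\rho(z)$ is a nonnegative combination of $\rho,\dots,\rho^n$. Both claims follow from (6.1). ∎

THEOREM 6.2. *Let $K_n=(2^{n+7}n^4)^n$, and let $U\subset M^n$ be a closed ball of radius at least $K_n\epsilon$. If a selection of $\Sigma_\epsilon$ on $U$ has Lipschitz constant $L$, then*
$$L\ge\frac2{K_n}\sup_{B\in U}\frac{\omega_B(\epsilon)}\epsilon.$$
*Thus the selection in Theorem 5.1 is optimal on all such balls simultaneously, up to a factor depending only on $n$ and $r$.*

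*Proof.* Every point of $U$ lies in a closed ball $U'\subset U$ of radius $K_n\epsilon$. Let $A$ be its center, and put $\Omega=\omega_A(K_n\epsilon)$. For $B\in U'$, the triangle inequality gives $\omega_B(K_n\epsilon)\le2\omega_A(2K_n\epsilon)$. By Lemma 6.1,
$$\omega_B(\epsilon)\le4n^2K_n^{-1/n}\cdot2^{n+3}n^2\,\Omega=\Omega/4.\tag{6.2}$$
On $U'$, the selection is therefore within $\Omega/4$ of the exact spectrum. Comparing $A$ with a matrix that attains the maximum defining $\Omega$, we get
$$\Omega\le\Omega/2+LK_n\epsilon.$$
Hence $\Omega\le2LK_n\epsilon$, and (6.2) gives $\omega_B(\epsilon)\le LK_n\epsilon/2$ on $U'$. ∎

COROLLARY 6.3. *For $0<\epsilon\le1/K_n$, the best Lipschitz constant of a selection of $\Sigma_\epsilon$ on the unit ball of $M^n$ lies between two positive multiples of $\epsilon^{1/n-1}$, the multiples depending only on $n$.*

*Proof.* Since $\omega_A(1)\le2\|A\|+1$, Lemma 6.1 gives
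$$\omega_A(\epsilon)\le4n^2(2\|A\|+1)\,\epsilon^{1/n}\qquad(0<\epsilon\le1).\tag{6.3}$$
For the nilpotent Jordan block $A$, a perturbation of the lower left entry gives $\omega_A(\epsilon)\ge\epsilon^{1/n}$. Apply Theorem 5.1 with $r=1$, and Theorem 6.2. ∎

## 7. Robust regularization.

In this section $X\subset\mathbb R^d$ is nonempty, compact, convex and semialgebraic. Following [15], the *robust regularization* of $S:X\rightrightarrows\mathbb R^m$ is
$$S_\epsilon(x)=S\big(X\cap(x+\epsilon\mathbb B)\big).$$
A $C^r$ map on $X$ means the restriction of a $C^r$ map on $\mathbb R^d$. We begin with single-valued maps.

THEOREM 7.1. *Let $f:X\to\mathbb R^m$ be continuous and semialgebraic, of complexity at most $\beta$.*

(a) *For every $\epsilon>0$, the map $f_\epsilon$ has a $C^r$ selection $s$ with*
$$\|\nabla^js(x)\|\le C\epsilon^{-j}\operatorname{diam}f_\epsilon(x)\qquad(x\in X,\ 1\le j\le r),$$
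*where $C$ depends only on $\beta$ and $r$.*

(b) *If $f$ is not constant and $\alpha$ is its largest Hölder exponent, then the best Lipschitz constant of a selection of $f_\epsilon$ has exact order $\epsilon^{\alpha-1}$ as $\epsilon\downarrow0$.*

*Proof.* Let $P$ be the nearest point projection onto $X$. It is nonexpansive, and its complexity is bounded in terms of $\beta$. Apply Theorem 4.1 to $f\circ P$, taking all of $\mathbb R^d$ as the set in that theorem. The local selections must coincide with $s=f\circ P\circ\varphi$. Since $P(x+\epsilon\mathbb B)\subset X\cap(x+\epsilon\mathbb B)$ for $x\in X$, this proves (a).

The modulus of continuity $\omega_f$ of $f$ is semialgebraic, is positive for positive arguments, and tends to zero at $0$. Its Puiseux expansion gives $\omega_f(t)\sim ct^\alpha$ with $c>0$. The upper bound in (b) follows from (a). Any selection of $f_\epsilon$ is within $\omega_f(\epsilon)$ of $f$. If it has Lipschitz constant $L$, then for $K=4^{1/\alpha}$,
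$$LK\epsilon\ge\omega_f(K\epsilon)-2\omega_f(\epsilon)\sim2c\,\epsilon^\alpha.\qquad∎$$

For set-valued maps, we must first replace continuous approximate selections by semialgebraic ones whose complexity stays bounded as the error tends to zero.

Realize a finite simplicial complex with $N$ vertices in $\mathbb R^N$, with the unit vectors as vertices and with the maximum norm. For $0<\gamma\le1/(4N)$, define a map of the complex into itself by
$$g_\gamma(t)_v=\frac{(t_v-\gamma)_+}{\sum_w(t_w-\gamma)_+}.\tag{7.1}$$
The denominator is at least $3/4$.

LEMMA 7.2. *Let $Y\subset Z$ be compact semialgebraic sets. There are continuous semialgebraic maps $Z\to Z$, of uniformly bounded complexity and arbitrarily close to the identity, each of which sends a neighborhood of $Y$ into $Y$.*

*Proof.* Triangulate $Z$ semialgebraically with $Y$ as a subcomplex [4, Theorem 9.2.1], and use the maps $g_\gamma$. They converge uniformly to the identity as $\gamma\downarrow0$. If $t$ is within $\gamma$ of $t'\in Y$, then $g_\gamma(t)$ lies in the smallest closed simplex containing $t'$, and hence in $Y$. ∎

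We call $S$ *approximable* if, for every $\delta>0$, some continuous map $X\to\mathbb R^m$ has its graph in $\operatorname{gph}S+\delta\mathbb B$.

LEMMA 7.3. *Suppose that $S$ is approximable and that $Z=\operatorname{gph}S$ is compact and semialgebraic. Let $\pi:Z\to X$ be the projection. There are continuous semialgebraic maps $f:X\to Z$, of uniformly bounded complexity, with $\pi\circ f$ arbitrarily close to the identity.*

*Proof.* By Hardt's theorem and triangulation [4, Theorems 9.3.2 and 9.2.1], we may identify $X$ with a simplicial complex such that $\pi$ is semialgebraically trivial over each open simplex. The identification is a fixed homeomorphism of compact sets, so it preserves uniform approximation. Realize the complex in $\mathbb R^N$ as above. In this proof $|\cdot|$ is the maximum norm, and $X^k$ is the $k$-skeleton. Fix $\gamma=1/(4N)$ and write $g=g_\gamma$.

There is a continuous semialgebraic $f_0:X\to Z$ with $|\pi f_0(x)-x|\le\gamma$. To see this, work in the original coordinates. By approximability and the Weierstrass theorem, there are polynomial maps whose graphs lie arbitrarily close to $Z$. Lemma 7.2, applied to $Z$ inside a large ball, moves such a graph into $Z$ by an arbitrarily small displacement. By (7.1), we have $g\le2\pi f_0$ coordinatewise.

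We prove the following statement by descending induction on $k$.

$(\mathrm H_k)$ *For every $\eta>0$ there is a continuous semialgebraic $f:X\to Z$, of complexity bounded independently of $\eta$, such that $b=\pi\circ f$ satisfies, at each point,*

(i) *$g_v\le2b_v+\eta$ for every vertex $v$;*

(ii) *either $|b-g|\le\eta$ or $b\in X^k$.*

The map $f_0$ proves this for $k=\dim X$. Assume $(\mathrm H_k)$ with $k\ge1$, and take the corresponding $f$ for a small $\eta<1$. For each open $k$-simplex $\sigma$, let
$$U_\sigma=\{x\mid b(x)\in\sigma,\ |b(x)-g(x)|>\eta\}.$$
These sets are disjoint. They are open by (ii), since $\sigma$ is open in $X^k$.

On $U_\sigma$, condition (i) gives $g_v\le\eta$ for every $v$ that is not a vertex of $\sigma$. Transfer these coordinates of $g$ to one fixed vertex of $\sigma$. The resulting point $g^\sigma$ lies in the closure of $\sigma$ and satisfies
$$|g^\sigma-g|\le N\eta,\qquad g^\sigma_v\ge g_v-\eta\ \text{ for all }v.$$
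Let $\zeta$ be the continuous piecewise linear function that equals $0$ below $2\eta$ and $1$ above $3\eta$, and is linear in between. On $U_\sigma$ put
$$\theta=(1-\eta)\,\zeta(|b-g|)\,\zeta\big(\min_vb_v\big),\qquad b'=(1-\theta)b+\theta g^\sigma,$$
where the minimum is over the vertices of $\sigma$. Since $\theta<1$, we have $b'\in\sigma$.

In the trivialization of $\pi$ over $\sigma$, replace the base coordinate $b$ of $f$ by $b'$ and keep the fiber coordinate. Leave $f$ unchanged outside the sets $U_\sigma$, and write $b'=b$ there. The new map $f'$ is continuous, because $\theta$ has compact support in $U_\sigma$. Its complexity is bounded independently of $\eta$. Both $b$ and $g^\sigma$ satisfy (i), so $b'$ does too.

At each point, $b'$ is within $(N+7)\eta$ either of $g$ or of $X^{k-1}$. Outside the sets $U_\sigma$ this follows from (ii). On $U_\sigma$ we have
$$|b'-g|\le(1-\theta)|b-g|+N\eta,$$
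which settles the cases $|b-g|\le3\eta$ and $\theta=1-\eta$. In the remaining case, $b_v<3\eta$ for some vertex $v$ of $\sigma$. Then $g_v\le7\eta$ by (i), so $b'_v\le(N+7)\eta$. Thus $b'$ is within $(N+7)\eta$ of the face opposite $v$.

Now let $\eta'>0$ be given. Apply Lemma 7.2 with $Y=\pi^{-1}(X^{k-1})$ to obtain $R:Z\to Z$ with $|\pi R-\pi|\le\eta'/4$. By compactness, we can choose $\eta$ so small that $(N+7)\eta\le\eta'/2$ and $R$ sends into $Y$ every point whose projection is within $(N+7)\eta$ of $X^{k-1}$. Then $R\circ f'$ satisfies $(\mathrm H_{k-1})$ with tolerance $\eta'$. This completes the induction.

If $b$ is a vertex, then (i) implies $|b-g|\le N\eta$. Hence $(\mathrm H_0)$ gives maps $f$ of bounded complexity with $\pi f$ arbitrarily close to $g$.

It remains to invert $g$ approximately. For $\delta>0$ and $t\in X$, put
$$m_v=\min(1,t_v/\delta),\qquad a=1-\gamma\sum_vm_v,\qquad h_\delta(t)_v=\gamma m_v+at_v.$$
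The map $h_\delta$ is continuous, preserves each simplex, and has complexity bounded independently of $\delta$. The number $(h_\delta(t)_v-\gamma)_+/a$ equals $t_v$ if $t_v\ge\delta$, and lies in $[0,t_v]$ otherwise. Thus $g\circ h_\delta$ converges uniformly to the identity as $\delta\downarrow0$. The maps $f\circ h_\delta$ prove the lemma. ∎

THEOREM 7.4. *Let $X$ be compact and convex, and let $S:X\rightrightarrows\mathbb R^m$ have nonempty values and a compact semialgebraic graph. The following are equivalent:*

(1) *$S$ is approximable.*

(2) *$S_\epsilon$ has a continuous selection for every $\epsilon>0$.*

(3) *There is a constant $C$, depending on $S$ and $r$, such that for every $\epsilon>0$ the map $S_\epsilon$ has a $C^r$ selection $s$ with $\|\nabla^js\|\le C\epsilon^{-j}$ on $X$ for $1\le j\le r$.*

*These conditions hold whenever $S$ has convex values.*

*Proof.* The implications (3)$\Rightarrow$(2)$\Rightarrow$(1) are immediate. Assume (1). Lemma 7.3 gives a continuous $f:X\to\operatorname{gph}S$ with $\pi f$ within $\epsilon/2$ of the identity and with complexity bounded independently of $\epsilon$. Theorem 7.1(a) gives a $C^r$ selection $(\xi,s)$ of $f_{\epsilon/2}$ whose $j$th derivative is at most a constant times $\epsilon^{-j}\operatorname{diam}(\operatorname{gph}S)$. Then $s(x)\in S(\xi(x))$ and $|\xi(x)-x|\le\epsilon$, which proves (3).

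A map with compact graph is upper semicontinuous. Cellina's theorem [7] states that an upper semicontinuous map with nonempty convex values on a compact domain is approximable. ∎

*Example* 7.5. (a) The rate in Theorem 7.4 is sharp. If $S$ is the subdifferential of $|x|$ on $[-1,1]$ and $\epsilon<1$, then a selection of $S_\epsilon$ equals $-1$ for $x<-\epsilon$ and $1$ for $x>\epsilon$. Its Lipschitz constant is at least $1/\epsilon$.

(b) The conditions can fail. For $x$ in the closed unit disc, let $S(x)$ be the set of eigenvalues of $\begin{pmatrix}0&1\\x&0\end{pmatrix}$. A continuous selection of $S_\epsilon$ with $\epsilon<1$ would satisfy $|s(x)^2-x|<1$. Then $s^2$ would have winding number $1$ on the unit circle, which is impossible. This is why the listing in Theorem 5.1(c) is only local.

(c) Semialgebraicity cannot be replaced by Hölder continuity. Let $f$ be the standard parametrization of the von Koch arc by $[0,1]$. For $\epsilon<1/2$, a continuous selection of $f_\epsilon$ covers a nondegenerate subarc. Such a subarc has infinite length, so no selection is Lipschitz.

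## 8. Dependence on the dimension.

The constant in Theorem 5.1 comes from choosing one layout for each pattern. Our proof gives neither an explicit value for it nor an efficient way to evaluate $\varphi$. The factor $\epsilon^{1/n-1}$ in Corollary 6.3, however, is at most $1/\epsilon$ for every $n$. This suggests the following statement, which we have not proved.

CONJECTURE 8.1. *For each $\epsilon>0$, the map $\Sigma_\epsilon$ has a selection on the unit ball of $M^n$ whose Lipschitz constant is bounded independently of $n$.*
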